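# Sparse Policy Poisoning in Batch Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rewards in a batch data set an attacker must change to make a linear quadratic regulator (LQR) learner adopt a chosen policy. The victim fits a quadratic loss under semidefinite constraints and then solves a Riccati equation. With $n$ states and $m<n$ inputs, the loss has more than $n^2/2$ parameters, while the policy has $m(n+1)$. For data collected by Gaussian exploration from rest, we show that the smaller number governs the answer. One fixed set of $O(mn)$ rewards suffices to install every feasible policy exactly, however large the data set is. If the attacker may choose the set, the minimum is $(1+o(1))mn$ for almost every feasible policy, as $m$ and the number of episodes per policy parameter grow. In contrast, the convex surrogate used in earlier work needs at least $n(n+1)/2$ rewards on an open set of targets. The gap arises because the attacker can exploit the learner's semidefinite constraint.

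## 1 Introduction

A controller learned from logged data can be manipulated by anyone who can edit the log. Ma, Zhang, Sun and Zhu [1] showed that editing the rewards is enough to force a target policy on a batch LQR learner. They measured the attack by a norm, and replaced their bi-level problem with a convex surrogate. Under the $\ell_1$ norm, they observed that an attack on a vehicle changed only 10 of 400 rewards. They gave no bound on this number. It is the relevant cost when access to records is scarce, for example when the attacker has compromised a few episodes.

Linear algebra shows that one reward per parameter of the loss is enough. The policy has far fewer parameters. However, the attacker cannot ignore the rest of the loss, because the state cost must be positive semidefinite. Our main contribution is to show that about one reward per parameter of the *policy* is nevertheless necessary and sufficient. The attack aims at a low-rank loss and lets the learner's constraint set the remaining parameters to zero. The surrogate excludes such attacks, and for this reason can need a factor of order $n/m$ more rewards.

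## 2 Related Work

The closest work is [1], whose victim we adopt. Huang and Zhu [2] characterize the LQR policies that cost manipulation can install, and bound the size of the manipulation. Neither paper bounds the number of changed rewards, and we know of no earlier bound better than the dimension of the loss. Other attacks on data-driven control perturb the recorded trajectories [3].

Reward poisoning has also been studied in tabular and linear MDPs [4, 5], with a focus on feasibility and cumulative cost. The amount of poisoned data has been studied for insertion attacks on supervised learners [6] and for label flips in preference learning [7]. In our setting many models give the same policy, and the useful ones lie on the boundary of the learner's constraint set.

Our proofs build on three existing ideas. The first is that an optimal gain is also optimal for a low-rank state cost. This is classical in inverse optimal control, where it is derived by spectral factorization [8, 9]. We give a short proof by potential-based reward shaping [10].

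The second is that few quadratic measurements determine a low-rank matrix among all positive semidefinite matrices. This comes from phase retrieval [11, 12] and its extension to higher rank [13]. We prove a version that accommodates the other terms of the loss, and use its dual as an attack.

The third is spectral sparsification [14] subject to linear constraints [15]. Friedland [16] obtained, by a variational argument, a support bound with coefficient one on the number of constraints. Our Lemma 11 is of that type. We prove it for completeness and claim no priority for it.

## 3 Preliminaries

The system is $s_{t+1}=As_t+Ba_t+w_t$, with $s_t\in\mathbb R^n$, $a_t\in\mathbb R^m$ and $1\le m<n$. The training set has $T$ items $(s_t,a_t,r_t,s_t')$, and we write $z_t=(s_t,a_t)$. A loss is specified by $\theta=(Q,R,q,c)$, with $Q$ and $R$ symmetric:

$$L_\theta(s,a)=\tfrac12 s^\top Qs+\tfrac12a^\top Ra+q^\top s+c=\langle\theta,\phi(s,a)\rangle,\qquad \phi(s,a)=(\tfrac12ss^\top,\tfrac12aa^\top,s,1).$$

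The factor $\frac12$ on $R$ is a normalization that matches the Riccati equations below. The space of losses has dimension $d=\frac{n(n+1)}2+\frac{m(m+1)}2+n+1$. The learner of [1] proceeds as follows.

**Step 1.** It estimates $(\hat A,\hat B)$ by least squares, without using the rewards. For a fixed $\epsilon>0$, it estimates the loss by

$$\hat\theta(\mathbf r)=\arg\min_{\theta\in\mathcal C}\sum_t\big(L_\theta(z_t)+r_t\big)^2,\qquad \mathcal C=\{\theta:Q\succeq0,\ R\succeq\epsilon I\}.\tag{1}$$

**Step 2.** It computes the optimal policy $\pi(s)=Ks+k$ for a discount factor $\gamma\in(0,1)$, using the stabilizing solution of the Riccati equation. Write $F=\hat A+\hat BK$, and call a matrix *stable* if its spectral radius is below one. We say that $\theta\in\mathcal C$ *induces* $(K,k)$ if $\sqrt\gamma F$ is stable and there are $X,x$ with

$$X=Q+K^\top RK+\gamma F^\top XF,\tag{2}$$
$$RK+\gamma\hat B^\top XF=0,\tag{3}$$
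$$x=q+\gamma F^\top x,\qquad (R+\gamma\hat B^\top X\hat B)k+\gamma\hat B^\top x=0.\tag{4}$$

Stability and (2) imply $X\succeq0$. A loss induces at most one policy, and exactly one when $\sqrt\gamma\hat A$ is stable. A policy is *feasible* if some $\theta\in\mathcal C$ induces it.

For data collection we use the protocol of Dean et al. [17], to which [1] refers.

**Assumption 1.** The data consist of $E\ge n+m$ independent episodes of fixed lengths, each with at least two items, and $T-E\ge d$. Every episode starts at $s=0$. Actions are independent $\mathcal N(0,\sigma_a^2I)$ and noises are independent $\mathcal N(0,\sigma^2I)$, with $\sigma_a,\sigma>0$.

We make this assumption throughout. It has two almost sure consequences (Appendix F). First, the features $\phi(z_t)$ span $\mathbb R^d$, so (1) has a unique solution. Second, $(\hat A,\hat B)$ is *regular*: the pair is controllable, $\hat A$ is invertible, and $\hat B$ has rank $m$.

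The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line.

## 4 Sparse Policy Poisoning

We keep the threat model of [1] and change only the attack cost.

**What the attacker knows.** It knows the learner and the clean data, including the clean rewards $\mathbf r^0$.

**What the attacker can do.** It replaces $\mathbf r^0$ by $\mathbf r^0+\delta$ for some $\delta\in\mathbb R^T$.

**What the attacker wants.** It wants the learner to output a feasible target $\pi^\dagger=(K^\dagger,k^\dagger)$, with as few rewards changed as possible.

The resulting bi-level problem is

$$N^*(\pi^\dagger)=\min_\delta\ \|\delta\|_0\quad\text{s.t.}\quad\hat\theta(\mathbf r^0+\delta)\text{ induces }\pi^\dagger.\tag{5}$$

We first study (5), and then its surrogate.

### 4.1 Poisoning a Victim That Enforces the Constraints

The attacker may aim at any loss that induces the target. It can always choose one of low rank.

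**Proposition 1.** *Every feasible policy is induced by some $\theta^\dagger\in\mathcal C$ with $\operatorname{rank}Q^\dagger\le m$.*

Let $e_t=L_{\theta^\dagger}(z_t)+r_t^0$. The attack $\delta=-e$ succeeds by rewriting every reward, with root mean square change $\bar e=\|e\|_2/\sqrt T$. We show that the same effect can be produced from a small set of items.

Let $z^{(1)},z^{(2)}$ be the first two state-action pairs of a random episode, and define

$$\|\theta\|_{\mathcal N}^2=\mathbb E L_\theta(z^{(1)})^2+\mathbb E L_\theta(z^{(2)})^2,\qquad \kappa^2=\max_{\|\theta\|_{\mathcal N}=1}\frac1T\sum_tL_\theta(z_t)^2.$$

For a fixed system and a common episode length, $\kappa$ has a finite limit as $E\to\infty$, by the law of large numbers.

**Theorem 2.** *Let $Cmn\le N\le E$. Let $S$ consist of the first two items of $N$ episodes that are fixed before the data are drawn. With probability at least $1-e^{-c_0N}$, for every $\mathbf r^0$ and every feasible target there is a successful attack $\delta$ supported on $S$, with*

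$$\|\delta\|_\infty\le C\kappa\bar e\,T/N,\qquad\|\delta\|_1\le C\kappa\bar e\,T.$$

The size of $S$ does not depend on $T$, the system, the discount factor or the target. The target may depend on the data. The attack can be found by two semidefinite programs. The first computes $\theta^\dagger$ (Appendix A), and the second finds a $\delta$ for which $\theta^\dagger$ satisfies the optimality condition of (1).

When the attacker chooses which rewards to change, we can determine the leading constant.

**Theorem 3.** *Let $1\le\Lambda\le m$ and $E\ge e^{C\Lambda}mn$. With probability at least $1-e^{-mn}$, for every $\mathbf r^0$ and every feasible target,*

$$N^*(\pi^\dagger)\le\big(1+C\Lambda^{-2/3}\big)\,mn.$$

**Proposition 4.** *Consider any data set whose features span $\mathbb R^d$, and any $\mathbf r^0$. The policies with $N^*(\pi^\dagger)<m(n+1)$ have Lebesgue measure zero in $\mathbb R^{m(n+1)}$. If $(\hat A,\hat B)$ is regular, the set of feasible policies has nonempty interior.*

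**Corollary 5.** *If $m\to\infty$ and $E/(mn)\to\infty$, then with probability tending to one, $N^*(\pi^\dagger)=(1+o(1))mn$ for almost every feasible target.*

The corollary follows by letting $\Lambda$ grow slowly in Theorem 3. Its condition on $E$ is automatic when episodes have bounded length and $m=o(n)$, because $T\ge d$. For bounded $m$, Theorem 2 and Proposition 4 determine $N^*$ up to an absolute constant.

### 4.2 Poisoning a Victim That Checks the Constraints

The surrogate of [1] requires the *unconstrained* least squares estimate to lie in $\mathcal C$ and induce the target. This is also the exact attack problem for a different victim, which fits the loss without constraints and rejects the batch if the fit is outside $\mathcal C$.

Let $N^{\rm sur}(\pi^\dagger)$ be the smallest $\|\delta\|_0$ among surrogate attacks. Then $N^*\le N^{\rm sur}\le d$. The upper bound holds because $d$ items with spanning features can move the unconstrained estimate anywhere. It turns out to be nearly tight.

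**Theorem 6.** *Let $r_t^0=-L_{\theta^0}(z_t)$ for a fixed loss with $Q^0\ne0$. Almost surely, if $\sqrt\gamma\hat A$ is stable, there is a $\tau>0$ such that every feasible target with $\|K^\dagger\|<\tau$ has*

$$N^{\rm sur}(\pi^\dagger)\ge n(n+1)/2.$$

*The set of these targets has nonempty interior.*

The targets include $K^\dagger=0$, which switches the feedback off. For a single-input system they cost $O(n)$ rewards when the learner enforces its constraints, and about $n^2/2$ when it only checks them. The radius $\tau$ depends on the data, and the bound concerns exact installation of the target, as in [1].

## 5 Examples

The following examples can be checked by hand.

**Example 1.** Let $m=1$, and let the data contain each pair in $\{-1,0,1\}^n\times\{0,1\}$ once. These data are not episodic, but they show the mechanism. Let the clean loss lie in $\mathcal C$, with diagonal $Q^0$ and $q^0=0$. The functions $1$, $s_i$, $s_is_j$ $(i<j)$, $s_i^2-\frac23$ and $a^2-\frac12$ are orthogonal on the data.

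Lower the two rewards at $s=0$ by $M$. The unconstrained estimate of $Q$ becomes $Q^0-(12M/T)I$, and (1) returns its positive part. For large $M$ this is exactly zero, so two rewards erase the state cost.

In the unconstrained fit, each changed reward moves the diagonal of $Q$ along a rational vector. If the diagonal entries of $Q^0$ are linearly independent over the rationals, the surrogate needs at least $n$ rewards to erase it.

**Example 2.** The vehicle of [1] has $n=4$, $m=2$, time step $0.1$, $\gamma=0.9$ and $Q=I$. For its true dynamics, apply the shaping of Appendix A with $Y=y\operatorname{diag}(1,1,0,0)$. The state cost on each position-velocity pair becomes

$$\begin{pmatrix}1-0.1y&0.09y\\0.09y&1+0.009y\end{pmatrix},$$

which has rank one at $y\approx6.635$. The full state cost then has rank two, and the policy is unchanged. The 10 changed rewards reported in [1] equal $m(n+1)$, the generic lower bound of Proposition 4.

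## 6 Conclusion

The number of rewards needed to poison a batch LQR learner has the order of the number of policy parameters, with leading constant one when there are many inputs. Checking the semidefinite constraint, instead of enforcing it, raises the worst case to the order of the number of loss parameters.

We have not determined the leading constant for bounded $m$. The individual changes in a sparse attack can grow with $T$, so a learner that clips rewards needs a separate analysis. Our upper bounds also use the items at rest. Without them Lemma 8 fails, because an ellipsoid passes through nearly $n^2/4$ Gaussian points [18, 19]. The number of rewards needed for stationary data remains open.

## References

[1] Y. Ma, X. Zhang, W. Sun, X. Zhu. Policy poisoning in batch reinforcement learning and control. NeurIPS, 2019.

[2] Y. Huang, Q. Zhu. Reinforcement learning for linear quadratic control is vulnerable under cost manipulation. arXiv:2203.05774.

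[3] A. Russo, A. Proutiere. Poisoning attacks against data-driven control methods. arXiv:2103.06199.

[4] A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching via environment poisoning. ICML, 2020.

[5] J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062.

[6] Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. ICML, 2023.

[7] C. Yang, W. Xu, L. Lai. Efficient preference poisoning attack on offline RLHF. arXiv:2605.02495.

[8] R. E. Kalman. When is a linear control system optimal? J. Basic Engineering, 1964.

[9] B. D. O. Anderson, J. B. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[10] A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[11] E. J. Candès, X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. Found. Comput. Math., 2014.

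[12] L. Demanet, P. Hand. Stable optimizationless recovery from phaseless linear measurements. J. Fourier Anal. Appl., 2014.

[13] M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. arXiv:1507.07184.

[14] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[15] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[16] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

[17] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu. On the sample complexity of the linear quadratic regulator. arXiv:1710.01688.

[18] T. Misiakiewicz, G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

[19] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

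[20] E. J. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inform. Theory, 2011.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

# Supplementary Material

In Appendices A, D and E we write $A,B$ for $\hat A,\hat B$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

## A Proof of Proposition 1

Let $(Q,R,q,c)$ induce $(K,k)$, with solutions $X,x$ of (2)–(4). Define

$$Q_Y=Q-Y+\gamma A^\top YA,\qquad\mathcal Y=\{Y\succeq0:\ YB=0,\ Q_Y\succeq0\}.$$

For $Y\in\mathcal Y$ we have $F^\top YF=A^\top YA$ and $B^\top Y=0$. Hence $X-Y$ and $x$ solve (2)–(4) for the loss $(Q_Y,R,q,c)$. This loss therefore induces $(K,k)$, and $X-Y\succeq0$. In particular $\mathcal Y$ is compact, and it contains $0$.

Choose $Y\in\mathcal Y$ of maximum trace. If $\operatorname{rank}Q_Y>m$, the range of $Q_Y$ contains some $v\ne0$ with $B^\top v=0$. For small $\lambda>0$ we have $Q_Y-\lambda vv^\top\succeq0$, and so $Y+\lambda vv^\top\in\mathcal Y$. This contradicts maximality. ∎

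## B Proof of Theorem 2

We fix some notation and then prove three lemmas.

The second state of an episode is a centered nondegenerate Gaussian, independent of the second action. In this appendix and the next, we change coordinates linearly in $s$ and in $a$ so that both are standard Gaussian. This preserves ranks, semidefiniteness and the values $L_\theta(z_t)$.

For an orthogonal projector $P$ of rank $m$, put $P^\perp=I-P$ and

$$\mathcal K_P=\{\Delta=(H,J,h,h_0)\in\mathbb R^d:\ P^\perp HP^\perp\succeq0\},\qquad\mathcal K=\bigcup_P\mathcal K_P.$$

Given $\theta^\dagger$ from Proposition 1, choose $P$ whose range contains that of $Q^\dagger$. Then $\mathcal C-\theta^\dagger\subseteq\mathcal K_P$. By the first-order optimality condition for (1), we have $\hat\theta(\mathbf r^0+\delta)=\theta^\dagger$ whenever

$$\sum_t(e_t+\delta_t)L_\Delta(z_t)\ge0\qquad\text{for all }\Delta\in\mathcal K_P.\tag{6}$$

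Let $\mu_j=\mathbb EL_\Delta(z^{(j)})$. At the first and second pairs of an episode,

$$\begin{aligned}L_\Delta(z^{(1)})&=\tfrac12(a^\top Ja-\operatorname{tr}J)+\mu_1,\\ L_\Delta(z^{(2)})&=\tfrac12(s^\top Hs-\operatorname{tr}H)+\tfrac12(a^\top Ja-\operatorname{tr}J)+h^\top s+\mu_2.\end{aligned}\tag{7}$$

Consequently

$$\|\Delta\|_{\mathcal N}^2=\tfrac12\|H\|_F^2+\|J\|_F^2+\|h\|_2^2+\mu_1^2+\mu_2^2,\qquad\operatorname{tr}H=2(\mu_2-\mu_1).$$

The second identity is where the items at rest are used. If $\Delta\in\mathcal K$, then $H$ has at most $m$ negative eigenvalues, so

$$\|H\|_*\le\operatorname{tr}H+2\sqrt m\|H\|_F\le C\sqrt m\,\|\Delta\|_{\mathcal N}.\tag{8}$$

We also use the following consequence of [20, Lemma 3.1]. For $0<\varepsilon\le1$, any set of $n\times n$ matrices of rank at most $m$ and unit Frobenius norm contains a Frobenius $\varepsilon$-net of size at most $(18/\varepsilon)^{(2n+1)m}$.

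**Lemma 7.** *Let $(\omega_i,Z_i)$, $i\le N$, be i.i.d., where $|\omega_i|\le1$ and $Z_i$ has the law of $z^{(1)}$ or of $z^{(2)}$. For $u\ge mn$, with probability at least $1-e^{-u}$, all $\Delta\in\mathcal K$ satisfy*

$$\Big|\frac1N\sum_i\omega_iL_\Delta(Z_i)-\mathbb E\,\omega_1L_\Delta(Z_1)\Big|\le C\Big(\sqrt{\frac uN}+\frac uN\Big)\|\Delta\|_{\mathcal N}.$$

*Proof.* We treat the terms of (7) separately. Let $\mathcal D(H)$ be the empirical mean of $\omega(s^\top Hs-\operatorname{tr}H)$ minus its expectation. When $\|H\|_F=1$, the summands have subexponential norm at most $C$.

Take a $\frac14$-net of the symmetric matrices of rank at most $m$ and unit Frobenius norm. By Bernstein's inequality and a union bound, $|\mathcal D|\le C(\sqrt{u/N}+u/N)$ on the net, with probability at least $1-e^{-u}/4$. The difference between a matrix and its nearest net point is a sum of two symmetric matrices, each of rank at most $m$ and Frobenius norm at most $\frac14$. So the supremum of $|\mathcal D|$ over the whole set is at most twice its maximum on the net.

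For $\Delta\in\mathcal K$, order the eigenvalues of $H$ by decreasing absolute value and group them in blocks of $m$. This gives $H=\sum_jH_j$ with $\operatorname{rank}H_j\le m$ and $\|H_{j+1}\|_F\le\|H_j\|_*/\sqrt m$. By (8),

$$\sum_j\|H_j\|_F\le\|H\|_F+\|H\|_*/\sqrt m\le C\|\Delta\|_{\mathcal N}.$$

Linearity of $\mathcal D$ gives the bound for this term.

The remaining terms are linear in $J$, $h$ and $\mu_j$, which range over spaces of dimension at most $mn$. The same Bernstein bound applies on nets of their unit spheres. ∎

The next lemma shows that no nonzero direction in $\mathcal K$ is invisible on $S$.

**Lemma 8.** *For $N\ge Cmn$ and $S$ as in Theorem 2, with probability at least $1-e^{-c_0N}$,*

$$\|\Delta\|_{\mathcal N}\le\frac CN\sum_{t\in S}|L_\Delta(z_t)|\qquad\text{for all }\Delta\in\mathcal K.$$

*Proof.* By homogeneity, let $\|\Delta\|_{\mathcal N}=1$. One of the two polynomials in (7) has second moment at least $\frac12$. A quadratic polynomial $L$ of a Gaussian vector satisfies $\mathbb EL^4\le81(\mathbb EL^2)^2$, by hypercontractivity. The Paley–Zygmund inequality gives $\Pr(|L|\ge\frac12)\ge\frac1{324}$ for that polynomial. Hence

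$$U(\Delta)=\frac1N\sum_{t\in S}\min\{|L_\Delta(z_t)|,1\}$$

has mean at least $\frac1{648}$.

Apply symmetrization and the contraction inequality separately to the first and second items. Lemma 7 with independent random signs $\omega_i$, integrated over $u$, then gives

$$\mathbb E\sup_{\Delta\in\mathcal K,\ \|\Delta\|_{\mathcal N}=1}|U(\Delta)-\mathbb EU(\Delta)|\le C\sqrt{mn/N}.$$

Changing one episode changes this supremum by at most $2/N$. By the bounded differences inequality, the supremum is at most $\frac1{1296}$ with the stated probability. ∎

**Lemma 9.** *Let $\ell$ be a linear functional with $\ell(\Delta)+\beta\sum_{t\in S}|L_\Delta(z_t)|\ge0$ on $\mathcal K_P$, where $\beta\ge0$. Then some $\zeta\in[-\beta,\beta]^S$ satisfies $\ell(\Delta)+\sum_{t\in S}\zeta_tL_\Delta(z_t)\ge0$ on $\mathcal K_P$.*

*Proof.* The last expression is affine in $\zeta$ and linear in $\Delta$. Apply the minimax theorem on the cube and on the intersection of the convex cone $\mathcal K_P$ with the unit ball. ∎

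*Proof of Theorem 2.* Work on the event of Lemma 8, which involves neither the rewards nor the target. For $\Delta\in\mathcal K_P$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_te_tL_\Delta(z_t)\Big|\le\kappa\bar eT\|\Delta\|_{\mathcal N}\le\frac{C\kappa\bar eT}N\sum_{t\in S}|L_\Delta(z_t)|.$$

Lemma 9 yields a $\delta$ supported on $S$ that satisfies (6) and has $\|\delta\|_\infty\le C\kappa\bar eT/N$. The $\ell_1$ bound follows from $|S|=2N$. ∎

## C Proof of Theorem 3

We first find a dense perturbation that satisfies the optimality condition with a margin. We then spend the margin on sparsification. Throughout, $g=\sqrt{\Lambda/m}\le1$.

**Lemma 10.** *There is an absolute constant $C_1\ge1$ with the following property. If $E\ge e^{C\Lambda}mn$, then with probability at least $1-e^{-mn}$, every projector $P$ of rank $m$ admits $\psi\in\mathbb R^T$ with*

$$\sum_t|\psi_t|s_ts_t^\top\preceq C_1I,\qquad\sum_t\psi_tL_\Delta(z_t)\ge\frac g4\operatorname{tr}(P^\perp H)\quad\text{for all }\Delta\in\mathcal K_P.$$

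*Proof.* **Population weights.** For $s\sim\mathcal N(0,I)$, let $\chi_P(s)$ be the indicator of $\|Ps\|_2^2\ge(1+g)m$. Put

$$\rho=\mathbb E\chi_P,\qquad\nu=\frac1m\mathbb E\big[\chi_P\|Ps\|_2^2\big],\qquad f_P=1-\frac{\chi_P}\nu,\qquad\eta=1-\frac\rho\nu.$$

The numbers $\rho,\nu,\eta$ do not depend on $P$. We have $\nu\ge(1+g)\rho$. Since $\|Ps\|_2^2/m$ has mean $1$ and variance $2/m$, we also have $\nu-\rho\le\sqrt{2/m}$. Thus

$$g/2\le\eta\le\rho^{-1}\sqrt{2/m}.\tag{9}$$

By symmetry, $\mathbb E[\chi_Pss^\top]=\nu P+\rho P^\perp$. It follows that $\mathbb Ef_P=\eta$, $\mathbb E[f_Ps]=0$ and $\mathbb E[f_Pss^\top]=\eta P^\perp$. Writing $s^{(2)}$ for the second state, we obtain

$$\mathbb E\big[f_P(s^{(2)})L_\Delta(z^{(2)})-\eta L_\Delta(z^{(1)})\big]=\frac\eta2\operatorname{tr}(P^\perp H).\tag{10}$$

Next we show that $\rho\ge e^{-C\Lambda}$. Under $\mathcal N(0,(1+g)I_m)$, the squared norm exceeds $(1+g)m$ with probability $\Pr(\chi^2_m\ge m)\ge c_0$. The relative entropy of this law with respect to $\mathcal N(0,I_m)$ is $\frac m2(g-\log(1+g))\le\Lambda/4$. The data processing inequality gives $c_0\log(1/\rho)\le\Lambda/4+\log2$, as claimed.

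**A uniform event.** Take a Frobenius net of radius $\rho\sqrt m$ in the set of rank-$m$ projectors, of size at most $e^{C\Lambda mn}$. Apply Lemma 7 to all $E$ episodes, with $u$ a large multiple of $\Lambda mn$. Use $\omega=1$ for the first and for the second items, and $\omega=\chi_{P'}(s^{(2)})$ for the second items and each net point $P'$.

If the constant in $E\ge e^{C\Lambda}mn$ is large enough, all these deviations are at most $\rho\|\Delta\|_{\mathcal N}$. With probability at least $1-e^{-mn}$, these bounds hold together with Lemma 8 for $N=E$.

**Empirical weights.** Given $P$, let $P'$ be its nearest net point. Put weight $\psi_t^0=-\eta/E$ on first items, $\psi_t^0=f_{P'}(s_t)/E$ on second items, and zero elsewhere. By (10) and $\rho\le\nu$,

$$\Big|\sum_t\psi^0_tL_\Delta(z_t)-\frac\eta2\operatorname{tr}(P'^\perp H)\Big|\le3\|\Delta\|_{\mathcal N}\qquad(\Delta\in\mathcal K).$$

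By (9), $\frac\eta2\|P-P'\|_F\|H\|_F\le\|\Delta\|_{\mathcal N}$. Therefore, on $\mathcal K_P$,

$$\sum_t\psi^0_tL_\Delta(z_t)-\frac\eta2\operatorname{tr}(P^\perp H)\ge-4\|\Delta\|_{\mathcal N}.$$

Lemmas 8 and 9 provide a correction $\zeta$, supported on first and second items, with $\|\zeta\|_\infty\le C/E$. For $\psi=\psi^0+\zeta$ it gives $\sum_t\psi_tL_\Delta(z_t)\ge\frac\eta2\operatorname{tr}(P^\perp H)$ on $\mathcal K_P$. The trace is nonnegative there, so (9) proves the second assertion.

For the first assertion, only second items contribute, and there $|\psi_t|\le(C+\chi_{P'}(s_t)/\nu)/E$. For a unit vector $v$, take $\Delta=(2vv^\top,0,0,0)\in\mathcal K$, which has $\|\Delta\|_{\mathcal N}=\sqrt3$. The deviation bounds give

$$\sum_t|\psi_t|(v^\top s_t)^2\le C(1+\sqrt3\rho)+(\nu+\sqrt3\rho)/\nu\le C_1.\qquad∎$$

The next lemma uses the barrier of [14]. See [15, 16] for related results and arguments.

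**Lemma 11.** *Let $v_1,\dots,v_T\in\mathbb R^D$ satisfy $\sum_tv_tv_t^\top\preceq I$. Let $\xi_1,\dots,\xi_T\in\mathbb R^p$, $0<\varepsilon\le1$ and $n_0=D/\varepsilon^2$. Then some $x\in[0,\infty)^T$ satisfies*

$$\sum_t(x_t-1)\xi_t=0,\qquad\Big\|\sum_t(x_t-1)v_tv_t^\top\Big\|\le\varepsilon,\qquad\|x\|_0\le p+C\big(n_0+p^{1/3}n_0^{2/3}\big).$$

*Proof.* Let $\omega_t=(\|v_t\|_2^2+D/T)^{1/2}$, so that $\sum_t\omega_t^2\le2D$. Let $\mathcal X$ be the compact set of $x\ge0$ that satisfy the $p+1$ equations $\sum_t(x_t-1)(\xi_t,\omega_t^2)=0$.

Put $W(x)=\sum_t(x_t-1)v_tv_t^\top$ and $\beta=\varepsilon^2/(32D)$. For $u>\|W(x)\|$, write $G_\pm=(uI\pm W(x))^{-1}$. For $\alpha>0$ define

$$V(\alpha)=\min_{x\in\mathcal X,\ u>\|W(x)\|}\ u+\beta\operatorname{tr}(G_++G_-)+\alpha\sum_t\omega_t\sqrt{x_t}.$$

The minimum is attained, because the objective diverges as $u$ approaches $\|W(x)\|$ or infinity. The choice $x=\mathbf 1$, $u=\varepsilon/4$ gives

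$$V(\alpha)\le\varepsilon/2+\alpha\sum_t\omega_t.\tag{11}$$

**Minimizers are sparse.** Suppose $V(\alpha)\le1$. Let $(x,u)$ be a minimizer and let $S$ be the support of $x$. We claim that

$$|S|\le p+1+\ell(\alpha),\qquad\ell(\alpha)=8\beta^{-1/3}\alpha^{-2/3}.\tag{12}$$

Stationarity in $u$ gives $\operatorname{tr}(G_+^2+G_-^2)=1/\beta$. Since $\|W(x)\|\le1$, we have $\sum_tx_tv_tv_t^\top\preceq2I$. Thus the numbers $b_t=x_tv_t^\top(G_+^2+G_-^2)v_t$ sum to at most $2/\beta$.

Perturb $x_t$ to $x_t(1+\lambda\zeta_t)$ for $t\in S$. For $\zeta$ in a subspace of dimension at least $|S|-p-1$, this stays in $\mathcal X$ for small $|\lambda|$. On that subspace the second derivative at $\lambda=0$ is nonnegative:

$$\zeta^\top\Gamma\zeta\ge\frac\alpha4\sum_{t\in S}\omega_t\sqrt{x_t}\,\zeta_t^2,\qquad\Gamma_{tt'}=2\beta x_tx_{t'}\sum_\pm(v_t^\top G_\pm^2v_{t'})(v_t^\top G_\pm v_{t'}).$$

The matrix $\Gamma$ is positive semidefinite, by the Schur product theorem. Let $\Omega=\operatorname{diag}(\omega_t\sqrt{x_t})$ and $\tilde\Gamma=\Omega^{-1/2}\Gamma\Omega^{-1/2}$. Then at least $|S|-p-1$ eigenvalues of $\tilde\Gamma$ are $\alpha/4$ or larger.

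By Cauchy–Schwarz, $x_tv_t^\top G_\pm v_t\le\omega_t\sqrt{x_tb_t}$, so $\tilde\Gamma_{tt}\le2\beta b_t^{3/2}$. Jensen's inequality gives $(\tilde\Gamma^{2/3})_{tt}\le(\tilde\Gamma_{tt})^{2/3}$. Hence

$$(|S|-p-1)(\alpha/4)^{2/3}\le\operatorname{tr}\tilde\Gamma^{2/3}\le(2\beta)^{2/3}\cdot2/\beta,$$

which is (12).

**Increasing the penalty.** The same minimizer satisfies $\sum_t\omega_t\sqrt{x_t}\le\sqrt{2D|S|}$. So whenever $V(\alpha)\le1$,

$$V(2\alpha)\le V(\alpha)+\varphi(\alpha),\qquad\varphi(\alpha)=\alpha\sqrt{2D(p+1+\ell(\alpha))}.$$

Note that $\varphi(\alpha/2)\le2^{-2/3}\varphi(\alpha)$. Choose $\alpha_0$ with $\varphi(\alpha_0)=\varepsilon/8$. Then $\sum_{i\ge1}\varphi(2^{-i}\alpha_0)\le\varepsilon/4$.

By (11), $V(2^{-i}\alpha_0)\le3\varepsilon/4$ for some large $i$. Doubling $\alpha$ repeatedly from there keeps $V\le\varepsilon\le1$ up to $\alpha_0$. A minimizer at $\alpha_0$ therefore has $\|W(x)\|\le\varepsilon$ and satisfies (12).

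Finally, for $\ell=\ell(\alpha_0)$, the equation $\varphi(\alpha_0)=\varepsilon/8$ reads $\ell^3=2^{21}n_0^2(p+1+\ell)$. Thus $\ell\le C(n_0+(p+1)^{1/3}n_0^{2/3})$. Since $n_0\ge1$, the stated bound follows. ∎

*Proof of Theorem 3.* Work on the event of Lemma 10. Given the rewards and the target, choose $\theta^\dagger$ and $P$ as in Appendix B, and take the corresponding $\psi$. Put

$$y_t=P^\perp s_t,\qquad\xi_t=\phi(z_t)-(\tfrac12y_ty_t^\top,0,0,0).$$

Then $L_\Delta(z_t)=\frac12y_t^\top Hy_t+\langle\Delta,\xi_t\rangle$. The first component of $\xi_t$ has a zero block on the range of $P^\perp$. So the $\xi_t$ lie in a space of dimension

$$p=d-\tfrac12(n-m)(n-m+1)=(m+1)(n+1).$$

Let $\lambda=M\psi-e$, with $M>0$ so large that $\sum_t|\lambda_t|y_ty_t^\top\preceq2C_1MI$. Define $v_t\in\mathbb R^{2n}$ by

$$v_t=\sqrt{\frac{|\lambda_t|}{2C_1M}}\cdot\begin{cases}(y_t,0),&\lambda_t\ge0,\\(0,y_t),&\lambda_t<0.\end{cases}$$

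Apply Lemma 11 to the vectors $v_t$ and $\lambda_t\xi_t$, with $\varepsilon=g/(8C_1)$, and set $\delta_t=x_t\lambda_t$. Adding the errors of the two diagonal blocks gives

$$\sum_t(\delta_t-\lambda_t)\xi_t=0,\qquad\Big\|\sum_t(\delta_t-\lambda_t)y_ty_t^\top\Big\|\le4C_1M\varepsilon=\frac{Mg}2.$$

For $\Delta\in\mathcal K_P$ we have $P^\perp HP^\perp\succeq0$, and therefore

$$\sum_t(e_t+\delta_t)L_\Delta(z_t)=M\sum_t\psi_tL_\Delta(z_t)+\sum_t(\delta_t-\lambda_t)L_\Delta(z_t)\ge\Big(\frac{Mg}4-\frac{Mg}4\Big)\operatorname{tr}(P^\perp H)=0.$$

This is (6), so the attack succeeds. Here $n_0=2n/\varepsilon^2\le Cmn/\Lambda$ and $p\le mn+3n\le(1+3/\Lambda)mn$. Lemma 11 gives $\|\delta\|_0\le(1+C\Lambda^{-2/3})mn$. ∎

## D Proof of Proposition 4

Fix a support $S$. The partial map from $\delta\in\mathbb R^S$ to the learned policy is defined by (1)–(4) and a stability condition. Its graph is semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic map does not increase dimension [21, Theorem 2.8.8], so its image has dimension at most $|S|$. The union of these images over all $S$ with $|S|<m(n+1)$ has measure zero.

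The second assertion follows from the next lemma.

**Lemma 12.** *If $(A,B)$ is regular, the feasible policies contain a nonempty open set. If $\sqrt\gamma A$ is also stable, this set can be chosen inside $\{\|K\|<\tau\}$ for any $\tau>0$.*

*Proof.* Scaling a loss does not change its policy, so it is enough to require $R\succ0$.

Take $R=I$ and $Q=\lambda I$ with $\lambda>0$. By controllability, (2)–(3) have a stabilizing solution $X,K$. If $\sqrt\gamma A$ is stable, comparison with the zero policy gives $X\preceq\lambda\sum_{j\ge0}\gamma^j(A^\top)^jA^j$. In that case $K\to0$ as $\lambda\to0$, and we choose $\lambda$ so that $\|K\|<\tau$.

Since $B$ has rank $m$, a small perturbation of $X$ makes the eigenvalues of $B^\top XB$ distinct. Redefine $K$ by (3) and $Q$ by (2). Stability, $Q\succ0$ and the bound on $K$ persist. By (3), $A=(I+\gamma BB^\top X)F$, so $F$ is invertible.

Now let $K'$ be close to $K$, and put $U=-K'(A+BK')^{-1}$. Then $U$ is close to $\gamma B^\top X$, and $UB$ is close to a symmetric matrix with distinct eigenvalues. Hence $UB=V^{-1}DV$, with $D$ real diagonal and $V$ close to an orthogonal matrix. The matrix $R'=V^\top V$ is close to $I$, and $R'UB$ is symmetric.

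Let $Z=R'U/\gamma-B^\top X$. This matrix is small and $ZB$ is symmetric. With $B^+$ a left inverse of $B$, define

$$X'=X+(B^+)^\top Z+Z^\top B^+-(B^+)^\top ZBB^+.$$

Then $X'$ is symmetric, close to $X$, and satisfies $\gamma B^\top X'=R'U$. This is (3) for $K'$. Equation (2) defines a $Q'$ close to $Q$, so $Q'\succ0$.

Finally, for any $k'$ we can solve (4) for $x$ and then for $q$, because $B^\top$ is onto. ∎

## E Proof of Theorem 6

Let $\phi_t=\phi(z_t)$ and $d_Q=n(n+1)/2$. Let $\mathcal W$ be the space of losses whose $Q$ is a multiple of $Q^0$. Its dimension is $j=d-d_Q+1=\frac{m(m+1)}2+n+2$. Since $1\le m<n$, we have $j\le d_Q+n$.

**Lemma 13.** *Fix $S$ with $|S|<d_Q$. Almost surely, the only $\theta\in\mathcal W$ with $\sum_{t\notin S}L_\theta(z_t)\phi_t\in\operatorname{span}\{\phi_t:t\in S\}$ is $\theta=0$.*

*Proof.* The actions and the non-initial states have a joint density. So it is enough to prove the claim for Lebesgue-almost all values of them.

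We first show that the linear map

$$\mathcal W\ni\theta\longmapsto\sum_{t\notin S}L_\theta(z_t)\,(s_ts_t^\top,s_t)$$

is injective for almost all data. Its entries are polynomials in the data, so one configuration where it is injective suffices. At least $d-|S|\ge j$ non-initial items lie outside $S$. Put $j$ of them in general position and set all other states to zero. The $j$ vectors $(s_ts_t^\top,s_t)$ are then independent, because $j\le d_Q+n$. The $j$ evaluations $\theta\mapsto L_\theta(z_t)$ are independent on $\mathcal W$. This proves injectivity.

The features of initial items have zero $Q$ and $q$ components. Hence $\theta\mapsto\sum_{t\notin S}L_\theta(z_t)\phi_t$ is injective on $\mathcal W$, and its image meets the span of the initial features only at zero.

Start from the sum of this image and the span of the initial features in $S$. Add the non-initial features in $S$ one at a time. Before each addition, the subspace has dimension at most $j+|S|-1<d$, and it does not involve the item being added. For almost every value of that item, its feature lies outside the subspace (Appendix F).

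In a relation as in the statement, the coefficients of the non-initial features in $S$ must therefore vanish. The previous step then gives $\theta=0$. ∎

*Proof of Theorem 6.* Let $G=\sum_t\phi_t\phi_t^\top$. If $\delta$ is supported on $S$, the unconstrained estimate is $\theta^0-G^{-1}\sum_t\delta_t\phi_t$. It lies in the subspace

$$\mathcal V_S=\mathbb R\theta^0+G^{-1}\operatorname{span}\{\phi_t:t\in S\}.$$

Let $|S|<d_Q$. Suppose that $\lambda\theta^0+\theta'\in\mathcal V_S$ has $Q=0$, where $G\theta'\in\operatorname{span}\{\phi_t:t\in S\}$. Then $\theta'\in\mathcal W$, and Lemma 13 gives $\theta'=0$. Since $Q^0\ne0$, also $\lambda=0$. Thus $\theta\mapsto Q$ is injective on $\mathcal V_S$. There are finitely many supports, so some $\tau_1>0$ satisfies

$$\|Q\|\ge\tau_1\|R\|\qquad\text{on every }\mathcal V_S\text{ with }|S|<d_Q.\tag{13}$$

We now show that small gains violate (13). By regularity, there is a neighborhood of $K=0$ on which $F^{-1}$ is bounded and $\sum_{i<n}\gamma^iF^iBB^\top(F^\top)^i\succeq\tau_2I$ for some $\tau_2>0$. Suppose $\theta\in\mathcal C$ induces a gain $K$ in this neighborhood. By (2), $X\succeq\sum_{i<n}\gamma^i(F^\top)^iQF^i$. Together with (3), this gives

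$$\tau_2\|Q\|\le\operatorname{tr}(B^\top XB)=-\gamma^{-1}\operatorname{tr}(RKF^{-1}B)\le C'\|K\|\,\|R\|,$$

where $C'$ depends only on $A$, $B$ and $\gamma$.

Since $R\ne0$, this contradicts (13) once $\|K\|<\tau_1\tau_2/C'$. So every surrogate attack on a target with sufficiently small gain changes at least $d_Q$ rewards. Lemma 12 shows that these targets contain an open set. ∎

## F Conditions for a Unique and Regular Estimate

If $\theta\ne0$, then $L_\theta$ is a nonzero polynomial and vanishes only on a null set. Equivalently, for any proper subspace of $\mathbb R^d$, the feature $\phi(z)$ lies outside it for almost every $z$. Under Assumption 1 there are at least $d$ non-initial pairs $z_t$, and they have a joint density. So their features span $\mathbb R^d$ almost surely. The objective of (1) is then strongly convex, and its minimizer on $\mathcal C$ is unique.

The estimated dynamics are $[\hat A\ \hat B]=(\sum_ts_t'z_t^\top)(\sum_tz_tz_t^\top)^{-1}$. Condition on all the $z_t$. The final next states of the episodes are then independent nondegenerate Gaussians, and the estimate is an affine function of them. This function is onto, because the last pairs of the $E\ge n+m$ episodes span $\mathbb R^{n+m}$ almost surely. Hence $(\hat A,\hat B)$ has a density. The pairs that are not regular form a proper algebraic subset, which has probability zero.
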